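# Tunnelling and ejection in the differentiable programming bilevel gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe what the differentiable programming bilevel gradient method does once its pseudo-stability expires. This method trains the upper variable together with the initialization of $k$ lower-level gradient steps. For analytic data under the Morse parametric qualification condition, the initialization drifts along a gradient flow with no rest point. Suppose that this flow meets the boundary of the current basin in a nondegenerate way. Then, with probability tending to one as $k\to\infty$, the lower-level output switches to the neighbouring local minimum in one iteration, even if the objective increases. The next step of the initialization is exponentially small if $\tilde\mu^2<\mu$ and exponentially large if $\tilde\mu^2>\mu$, where $\mu,\tilde\mu$ are the inner contraction rates at the old and new minima. Over successive switches, almost all iterations are spent at the flattest minimum visited, whatever its objective value.

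## 1 Introduction

Many learning tasks are posed as bilevel programs
$$\min_{x\in\mathbb R^n,\;y\in\mathbb R^m} f(x,y)\qquad\text{s.t.}\quad y\in\operatorname{argmin} g(x,\cdot).\tag{BL}$$
A common approach replaces $y$ by the result $\mathcal A^k(x,z)$ of $k$ gradient steps on $g(x,\cdot)$ started at $z$. As in meta-learning [8], one then runs gradient descent on $\varphi^k(x,z)=f(x,\mathcal A^k(x,z))$ in both variables. When $g(x,\cdot)$ is nonconvex, the hope is that training $z$ selects the lower-level solution that is best for $f$ [10].

Bolte, Lê, Pauwels and Vaiter [3] call this algorithm DPBG. They show that $\varphi^k$ is the unconstrained objective $f$ in other coordinates. Yet strong local solutions of the bilevel problem are *pseudo-stable*: they retain the iterates for a time at least exponential in $k$. We ask **where the iterates go afterwards**.

### 1.1 The dynamics beyond pseudo-stability

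**Drift of the initialization:** Let $\mu$ be the contraction rate of the inner loop at the current solution. On the time scale $\mu^{-k}$, the output stays at the solution while $z$ follows the gradient flow of a Koenigs eigenfunction of the inner loop (Theorem 3.2). This flow leaves every compact subset of the basin of attraction.

**Tunnelling or ejection:** Along the boundary of the basin lies a thin layer in which the inner loop has not converged. It contains the sharp infeasible minimizers observed in [3], and one would expect the method to fall into it. We prove that the method steps over it (Theorem 4.2), however small the fixed outer step size.

The orders of magnitude explain why. Let $\nu>1$ be the expansion rate at the saddle between the two basins. At distance $\nu^{-j}$ from the boundary, $\nabla_z\varphi^k$ has size $\nu^j\mu^{k-j}$. A step overshoots the boundary when $\nu^{2j}\mu^{k-j}\approx1$, at which point $k-j$ is still proportional to $k$. On the other side, the gradient has size $\nu^j\tilde\mu^{k-j}\approx(\tilde\mu/\sqrt\mu)^{k-j}$. The threshold $\tilde\mu^2=\mu$ therefore does not involve the saddle. The main difficulty is to prove that, after exponentially many deterministic steps, the orbit does not land abnormally close to the boundary.

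**Selection of the flattest branch:** The analysis can be repeated from one basin to the next (Theorem 5.2). The resulting itinerary depends on the gradient of $f$ along the branches of local minima, but not on its values. In an explicit example, DPBG started near the global solution spends a fraction $1-o(1)$ of its iterations at a solution with nine times the optimal value (Corollary 5.3).

### 1.2 Related work

The closest results are [3, Theorems 5.3 and 5.6]. The first bounds the residence time near a solution from below. The second concerns the location and sharpness of infeasible critical points of $\varphi^k$. Neither describes the orbit after it leaves. The guarantees of Liu, Liu, Zeng and Zhang [10] for a trained initialization concern minimizers of a modified surrogate, not the outer iterates. Selection by the inner algorithm is studied in [2, 14], and the complexity of unrolling from a fixed initialization in [15].

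Steep walls and exploding gradients in unrolled objectives are well documented [11, 13], and are linked to bifurcations of recurrent networks in [7]. We show that training the initialization leads to such a wall, and decide whether the gradient explodes there. The cycles in [4] come from a failure of implicit differentiation, whereas ours occur for exact gradients.

We use several classical tools. The eigenfunction in Lemma 3.1 goes back to Koenigs; see [12, §8], and [9] for a general theory. Lemma 4.4 is a form of the strong inclination lemma [6]. We prove the versions we need. The function $N$ in Section 4.3 is modelled on Fatou coordinates [12, §10], and the limit map (11) is a relative of Boole's map $s\mapsto s-1/s$ [1].

## 2 Presentation of the problem and the algorithm

The following assumption holds throughout.

**Assumption 2.1.** The functions $f,g$ are real analytic. Each $g_x=g(x,\cdot)$ is coercive with $L_g$-Lipschitz gradient, and $0<\alpha_gL_g<1$. The Morse parametric qualification condition of [3] holds: every $g_x$ is Morse, and $x\rightrightarrows\operatorname{crit}g_x$ is locally bounded.

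Let $\mathcal A(x,z)=z-\alpha_g\nabla_yg(x,z)$, and let $\mathcal A^k(x,\cdot)$ be its $k$-th iterate. The Jacobian of $\mathcal A(x,\cdot)$ is symmetric with spectrum in $(0,2)$. With $p_\ell=(x_\ell,z_\ell)$, the algorithm and its lower-level output are
$$p_{\ell+1}=F_k(p_\ell):=p_\ell-\alpha_f\nabla\varphi^k(p_\ell),\qquad y_\ell=\mathcal A^k(p_\ell).\tag{DPBG}$$
The step sizes $\alpha_f,\alpha_g>0$ are fixed, and $k\to\infty$.

By [3, Proposition 3.6 and Remark 3.9], the local minima of $g_x$ lie on finitely many disjoint graphs over $\mathbb R^n$. These are analytic by the implicit function theorem, and we call them *branches*. A branch $y(\cdot)$ has a value function, a rate and an open basin:
$$\varphi(x)=f(x,y(x)),\qquad \mu(x)=1-\alpha_g\lambda_{\min}\big(\nabla^2_{yy}g(x,y(x))\big),\qquad \mathcal B=\{(x,z):\mathcal A^j(x,z)\to y(x)\}.$$

**Definition 2.2 (Plateaus).** A branch is *simple at $x$* if the smallest eigenvalue above is simple and its eigenvector is not orthogonal to $\nabla_yf(x,y(x))$.

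A *plateau* is a branch together with a point $x^\star$ at which it is simple, $\nabla\varphi(x^\star)=0$ and $0\prec\alpha_f\nabla^2\varphi(x^\star)\preceq\mathbf I$.

The plateau *captures* $(\bar x_0,\bar z)$ if the sequence $\bar x_{\ell+1}=\bar x_\ell-\alpha_f\nabla\varphi(\bar x_\ell)$ tends to $x^\star$, and $\mathcal B$ contains $(x^\star,\bar z)$ and all $(\bar x_\ell,\bar z)$.

For a plateau we write
$$\mu=\mu(x^\star),\qquad\varepsilon_k=\alpha_f\mu^k,\qquad Q=\mathbf I-\alpha_f\nabla^2\varphi(x^\star)\succeq0.$$
The map $x\mapsto x-\alpha_f\nabla\varphi(x)$ contracts a complex ball around $x^\star$ by a factor $q<1$. In particular, the captured points form an open neighbourhood of $(x^\star,y(x^\star))$.

We identify analytic functions with their holomorphic extensions, and extend the dot product bilinearly. The constants $C>0$ and $\rho\in(0,1)$ may change from line to line and never depend on $k$. The symbol $\asymp$ denotes comparability up to such constants $C$.

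## 3 The slow dynamics of the initialization

**Lemma 3.1 (Expansion inside a basin).**

(i) On a complex neighbourhood of any compact subset of $\mathcal B$, we have $\mathcal A^k(x,z)=y(x)+O(\rho^k)$.

(ii) Suppose that the branch is simple at $\bar x$, and let $\{\bar x\}\times K\subset\mathcal B$ be compact. On a complex neighbourhood of this set,
$$\varphi^k(x,z)=\varphi(x)+\mu(x)^k\big(\Psi(x,z)+O(\rho^k)\big),\tag{1}$$
where $\Psi$ is holomorphic and $\Psi(x,\mathcal A(x,z))=\mu(x)\Psi(x,z)$. Moreover, $\nabla_z\Psi(\bar x,z)\ne0$ whenever $(\bar x,z)\in\mathcal B$.

*Proof.* Fix $\bar x$ and $\rho_0\in(\mu(\bar x),\sqrt{\mu(\bar x)})$. Put $\eta_j=\mathcal A^j(x,z)-y(x)$ and $A=\mathbf I-\alpha_g\nabla^2_{yy}g(x,y(x))$. On a small complex neighbourhood of $(\bar x,y(\bar x))$,
$$\eta_{j+1}=A\eta_j+b_j,\qquad |b_j|\le C|\eta_j|^2,\qquad|\eta_j|\le\rho_0^j|\eta_0|.$$
Every point of $\mathcal B$ has a neighbourhood that is sent into such a set in finitely many steps. This proves (i) and reduces (ii) to a local statement.

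Choose $\lambda<\mu(\bar x)$ larger than $\rho_0^2$ and than the other eigenvalues of $A$ at $\bar x$. Near $\bar x$, the eigenvalue $\mu(x)$ and its spectral projector $\mathsf P$ are holomorphic, and $\|A^j(\mathbf I-\mathsf P)\|\le C\lambda^j$. We have
$$\eta_k=A^k\eta_0+\sum_{j<k}A^{k-1-j}b_j,\qquad \varphi^k-\varphi=\nabla_yf(x,y(x))\cdot\eta_k+O(\rho_0^{2k}).$$
Hence (1) holds with
$$\Psi(x,z)=\nabla_yf(x,y(x))\cdot\mathsf P\Big(\eta_0+\sum_{j\ge0}\mu(x)^{-1-j}b_j\Big).\tag{2}$$
The functional equation follows from $\varphi^{k+1}(x,z)=\varphi^k(x,\mathcal A(x,z))$. At $(\bar x,y(\bar x))$ we have $\nabla_z\Psi=\mathsf P\nabla_yf\neq0$. The functional equation propagates nonvanishing to the basin, because the Jacobian of $\mathcal A(\bar x,\cdot)$ is invertible. ∎

Fix a plateau and put $\psi=\Psi(x^\star,\cdot)$. The *slow curve* from $z$ is the maximal solution in the basin of
$$\dot Z(t;z)=-\nabla\psi(Z(t;z)),\qquad Z(0;z)=z,\qquad 0\le t<\tau(z).$$

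**Theorem 3.2 (Drift).** Let $\bar p=(\bar x_0,\bar z)$ be captured, and let $t<\tau(\bar z)$. Uniformly for $p_0$ in a complex neighbourhood of $\bar p$ and $\ell\le t/\varepsilon_k$,
$$z_\ell=Z(\ell\varepsilon_k;z_0)+o(1),\qquad y_\ell=y(x_\ell)+O(\rho^k),$$
and $x_\ell=x^\star+O(k\varepsilon_k)$ if $\ell\ge k^2$. For real $p_0$ and large $k$, these iterates lie in $\mathcal B$.

*Proof.* The points $(\bar x_\ell,\bar z)$ and their limit form a compact subset of $\mathcal B$. Near it, Lemma 3.1(i) and Cauchy's estimates give $F_k(x,z)=(x-\alpha_f\nabla\varphi(x),z)+O(\rho^k)$. The sequence $\bar x_\ell$ enters the contraction ball after finitely many steps. So, for $p_0$ near $\bar p$ and $\ell\le k^2$,
$$z_\ell=z_0+O(k^2\rho^k),\qquad|x_\ell-x^\star|\le C(q^\ell+\rho^k).$$
In particular, $|x_k-x^\star|\le1/k$ for large $k$. Whenever $|x_\ell-x^\star|\le1/k$ and $z_\ell$ is near $Z([0,t];\bar z)$, differentiating (1) gives
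$$|x_{\ell+1}-x^\star|\le q|x_\ell-x^\star|+Ck\varepsilon_k,\qquad z_{\ell+1}=z_\ell-\varepsilon_k\big(\nabla\psi(z_\ell)+O(k|x_\ell-x^\star|+\rho^k)\big).$$
The first relation yields $x_\ell=x^\star+O(k\varepsilon_k)$ from time $k^2$ on. The second is then an Euler scheme with step $\varepsilon_k$ and an error $o(1)$ in the vector field. Gronwall's inequality keeps it within $o(1)$ of the slow curve up to time $t/\varepsilon_k$. Lemma 3.1(i) gives the estimate for $y_\ell$. ∎

Since $\psi$ has no critical point, the slow curve leaves every compact subset of the basin. So $z_\ell$ leaves any compact neighbourhood of $z_0$ in the basin after a time of exact order $\mu^{-k}$. This identifies the optimal rate in [3, Theorem 5.3].

## 4 Crossing the boundary of a basin

### 4.1 Main result

Let $y^{\rm s}$ be a saddle of $g_{x^\star}$ of index one, that is, with exactly one negative Hessian eigenvalue. Let $\nu\in(1,2)$ be the corresponding eigenvalue of the inner map. The unstable curve has an analytic parametrization $W:\mathbb R\to\mathbb R^m$, unique up to scaling of its argument, such that
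$$W(0)=y^{\rm s},\qquad W'(0)\ne0,\qquad\mathcal A(x^\star,W(s))=W(\nu s).$$
Objects attached to a second branch $\tilde y$ carry a tilde. Thus $\tilde\mu=\tilde\mu(x^\star)$ and $\tilde\psi=\tilde\Psi(x^\star,\cdot)$.

**Definition 4.1 (Regular exit).** A slow curve has a *regular exit* if the following hold.

(a) It has an accumulation point $z^\dagger$ such that $\mathcal A^j(x^\star,z^\dagger)$ tends to a saddle $y^{\rm s}$ of index one.

(b) For a suitable orientation, $(x^\star,W(s))\in\mathcal B$ for $s>0$ and $(x^\star,W(s))\in\tilde{\mathcal B}$ for $s<0$, where $\tilde y\ne y$ is a branch that is simple at $x^\star$.

(c) The function $h=\psi\circ W$ has no critical point on $(0,\infty)$, and $\tilde h=\tilde\psi\circ W$ is not identically zero on $(-\infty,0)$.

We then put $p^\dagger=(x^\star,z^\dagger)$ and define $a>0$ by $\mu=\nu^{-a}$.

Let $\mathcal O$ be the set of captured points whose slow curve has a regular exit. Lemma 4.5 shows that $\mathcal O$ is open and that each such curve reaches $z^\dagger$ at a finite time $\tau$.

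**Theorem 4.2 (Tunnelling or ejection).** Let $p_0$ be random, with an absolutely continuous law concentrated on $\mathcal O$. Let $L$ be the first index with $p_L\notin\mathcal B$. As $k\to\infty$, the following limits hold in probability, with the exit data of the slow curve from $z_0$.

(i) *Exit time and place:* $\varepsilon_kL\to\tau$ and $p_L\to p^\dagger$.

(ii) *Switch in one step:*
$$\max_{\ell<L}|y_\ell-y(x_\ell)|\to0,\qquad\max_{k^2\le\ell\le L}|x_\ell-x^\star|\to0,\qquad y_L\to\tilde y(x^\star).$$

(iii) *Next step:*
$$|z_{L+1}-z_L|^{1/k}\to(\tilde\mu^2/\mu)^{1/(a+2)}.$$
If $\tilde\mu^2>\mu$, the initialization is thus *ejected* to an exponentially large distance. If $\tilde\mu^2<\mu$, it *tunnels*, and $p_{L+1}\to(x^\star-\alpha_f\nabla\tilde\varphi(x^\star),z^\dagger)$.

In one step, the objective changes by $\tilde\varphi(x^\star)-\varphi(x^\star)+o(1)$, which can have either sign. If $\lambda,\tilde\lambda$ are the smallest Hessian eigenvalues of $g_{x^\star}$ at the two minima, the tunnelling condition reads $\lambda<2\tilde\lambda-\alpha_g\tilde\lambda^2$. For small $\alpha_g$, the new minimum must be more than half as curved as the old one.

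**Remark 4.3 (Scope).** For $m=1$, the basin at $x^\star$ is an interval, $\psi'$ has the sign of $\partial_yf(x^\star,y(x^\star))$, and $W'$ never vanishes. The exit is therefore regular whenever the interval is bounded in the direction of the drift and $\partial_yf\neq0$ at the next minimum. For $m\ge2$, regularity is a hypothesis. We do not treat slow curves that go to infinity or exit through saddles of higher index.

In the rest of this section, we fix a captured point $\bar p=(\bar x_0,\bar z)$ with a regular exit.

### 4.2 The objective near the boundary

The saddle and its expansion rate $\nu(x)$ depend holomorphically on $x$ near $x^\star$.

**Lemma 4.4 (Passage near the saddle).** After a positive rescaling of $s$, there is a holomorphic $W(x,s)$, defined for $x$ near $x^\star$ and $|s|\le4$, with $W(x^\star,\cdot)=W$. There is also a holomorphic $U$ near $p^\dagger$, real on real points, with $U(p^\dagger)=0$ and $\nabla_zU(p^\dagger)\ne0$. They satisfy
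$$\mathcal A^j(p)=W\big(x,\nu(x)^jU(p)\big)+O(\rho^j)$$
whenever $p=(x,z)$ is near $p^\dagger$ and $|\nu(x)^jU(p)|\le4$.

*Proof.* We use two standard facts. The local stable and unstable manifolds of a hyperbolic fixed point of a holomorphic family of local diffeomorphisms are holomorphic, jointly in the parameter [5]. A one-dimensional repelling fixed point is holomorphically linearizable, jointly in the parameter [12, §8]. Both constructions preserve real points.

They provide coordinates $(X,Y)\in\mathbb C\times\mathbb C^{m-1}$, depending holomorphically on $x$, in which the inner map satisfies
$$X^+=\nu(x)X\,E(X,Y),\qquad E(X,0)=1,\qquad|Y^+|\le\lambda|Y|,\qquad\lambda<1.$$
Let $\pi(Y)$ be the product of the values of $E$ along the forward orbit of $(0,Y)$. It converges geometrically, and $\pi(0)=1$. Replacing $X$ by $X\pi(Y)$ replaces $E$ by $E\,\pi(Y^+)/\pi(Y)$, which equals $1$ when $X=0$ or $Y=0$. We may thus assume $E=1+O(|X||Y|)$.

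Suppose that $|\nu(x)^jX_0|\le\delta$ and $|Y_0|\le\delta$, with $\delta$ small. By induction on $i\le j$,
$$|X_i|\le2\delta|\nu(x)|^{i-j},\qquad|Y_i|\le\delta\lambda^i,$$
because these bounds make the sum of the products $|X_i||Y_i|$ at most $C\delta^2\rho^j$. Therefore $(X_j,Y_j)=(\nu(x)^jX_0,0)+O(\rho^j)$.

Let $W(x,s)$ be the point with coordinates $(s,0)$, with the sign of $X$ chosen to match the orientation of $W$. Let $U=\nu(x)^{-j_0}X\circ\mathcal A^{j_0}$ for a large fixed $j_0$. Then $U(p^\dagger)=0$, and $\nabla_zU\ne0$ because $\mathcal A^{j_0}(x,\cdot)$ is a local diffeomorphism. Rescaling $U$ and $s$ turns $\delta$ into $4$. ∎

We now insert this estimate into $\varphi^k(p)=\varphi^{k-j}(x,\mathcal A^j(p))$ and use Lemma 3.1. Suppose that $p$ is near $p^\dagger$, that $j\le k$, and that $s=\nu(x)^jU(p)$ lies in a small complex neighbourhood of a fixed compact subset of $(0,\infty)$. Then
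$$\varphi^k(p)=\varphi(x)+\mu(x)^{k-j}\big[h(s)+O(|x-x^\star|+\rho^j+\rho^{k-j})\big],\qquad\mathcal A^k(p)=y(x)+O(\rho^{k-j}),\tag{3}$$
and $p\in\mathcal B$ if $p$ is real. To reach values $s>3$, lower $j$ by a constant and use $h(\nu s)=\mu h(s)$. The same statements hold with tildes for compact subsets of $(-\infty,0)$.

Write $\mathbf n=(\mathbf n_x,\mathbf n_z)=\nabla U(p^\dagger)$, and let $\Pi$ be the orthogonal projector onto $\mathbf n_z^\perp$. Near $z^\dagger$ we use the coordinates
$$u=U(x^\star,z),\qquad w=\Pi(z-z^\dagger).$$
At $x=x^\star$, real points with $u>0$, $u=0$ and $u<0$ are attracted by $y(x^\star)$, $y^{\rm s}$ and $\tilde y(x^\star)$ respectively.

Fix a small $c>0$. For real $z$ with $u>0$ small and $|w|\le c$, let $P(z)$ be the complex neighbourhood of $z$ with radii $cu$ in $u$ and $c$ in $w$. In estimates on such sets, the error bounds are evaluated at the centre.

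Choose $j$ with $\nu^ju\in[1,\nu)$. The identity $\psi=\mu^{-j}\psi\circ\mathcal A^j(x^\star,\cdot)$ and Lemma 4.4 give the first estimate below on the set with doubled radii. Cauchy's estimates give the second on $P(z)$:
$$\psi=h(u)+O(u^{\kappa-a}),\qquad\nabla\psi=h'(u)\nabla u+O(u^{\kappa-a-1}).\tag{4}$$
Here $\kappa\in(0,1/8]$ is a sufficiently small constant.

By Definition 4.1(c) and $h(\nu s)=\mu h(s)$, the functions $h$ and $h'$ have opposite signs, $|h(u)|\asymp u^{-a}$ and $|h'(u)|\asymp u^{-a-1}$. The function $\psi$ decreases along a curve accumulating at $z^\dagger$, so (4) forces $h<0<h'$.

Let $\sigma(w)$ be the value of $\nabla u\cdot\nabla u$ at $(0,w)$, and define
$$S(z)=\frac1{\sigma(w)}\int_0^u\frac{ds}{h'(s)}\asymp u^{a+2}.$$
By self-similarity, for small $c$, the functions $h'$ and $S$ are holomorphic on the doubled sets and vary there by factors close to $1$. Write $\delta\phi=\phi(\check z)-\phi(z)$ for any function $\phi$. Since $S\,h'(u)\asymp u$, we obtain
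$$|\delta u|/u\le C\big(|\delta S|/S+|\delta w|\big)\qquad\text{for }\check z\in P(z).\tag{5}$$

**Lemma 4.5 (End of the slow curve).** For $z$ near $\bar z$, the slow curve has a regular exit through $y^{\rm s}$ and converges to a point $z^\dagger(z)$ in finite time. The map $z^\dagger$ is continuous, $\tau$ is $C^1$, and $\nabla\tau\ne0$. Moreover, for $V(t)=D_zZ(t;\bar z)v$, as $t\uparrow\tau(\bar z)$,
$$dS(V(t))\to\nabla\tau(\bar z)\cdot v,\qquad S\,|dw(V(t))|=O(1).$$

*Proof.* By (4), the vector field $-\nabla\psi$ satisfies on $P(z)$
$$\dot u=-h'(u)\big(\sigma(w)+O(u^\kappa)\big),\qquad\dot w=O(u/S),\qquad\dot S=-1+O(u^\kappa).$$
Along a real trajectory, $\dot u\asymp-u/S$. A trajectory passing close to $z^\dagger$ thus has remaining length $O(u)$ and reaches $u=0$ in a time $O(S)$. This proves the first assertion and the continuity of $z^\dagger$ and $\tau$.

Put $D=\max(|dS(V)|,S|dw(V)|)$. Cauchy's estimates and (5) give
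$$\Big|\frac d{dt}dS(V)\Big|\le C\frac{u^\kappa}SD,\qquad\Big|\frac d{dt}dw(V)\Big|\le C\frac u{S^2}D.$$
As $S$ decreases, $\dot D\le Cu^\kappa D/S$ almost everywhere. Also $\int u^\kappa S^{-1}dt\le C\int u^{\kappa-1}|du|<\infty$. So $D$ is bounded and $dS(V)$ converges, locally uniformly in the starting point.

The time needed to reach a small level of $S$ is analytic in $z$, with derivative $-dS(V)/\dot S$ in the direction $v$. These derivatives converge locally uniformly as the level tends to zero. Hence $\tau$ is $C^1$, with the stated derivative. Finally, $\tau(Z(t;z))=\tau(z)-t$ gives $\nabla\tau\ne0$. ∎

### 4.3 The approach to the boundary

Set
$$j_k=\Big\lceil\frac{ak}{a+2}\Big\rceil,\qquad d_k=\nu^{-j_k}\asymp\mu^{k/(a+2)},\qquad\chi_k=\nu^{j_k}\tilde\mu^{k-j_k}\asymp(\tilde\mu^2/\mu)^{k/(a+2)},$$
and
$$N=S/\varepsilon_k\asymp(u/d_k)^{a+2},\qquad r=uN^{-1/4},\qquad e=u^\kappa+N^{-\kappa}.$$
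The function $N$ approximates the number of steps left before the crossing.

Given $\bar u$ small and $M$ large, put $\omega=\bar u^\kappa+M^{-\kappa}$ and define the real *tube*
$$\mathcal T=\{p:\ 0<u\le\bar u,\ |w|\le c,\ |x-x^\star|\le r,\ N\ge M\}.$$
For $p\in\mathcal T$, let $P(p)$ be the product of the complex ball of radius $r$ around $x$ with $P(z)$. For $\check p\in P(p)$, put
$$D(p,\check p)=\max\big(|\delta N|,\ N|\delta w|,\ N|\delta x|/r\big).$$

**Lemma 4.6 (Orbits keep their delay).** For small $\omega$, the following hold with constants independent of $k,\bar u,M$. We have $\mathcal T\subset\mathcal B$, and $\mathcal A^k(p)=y(x)+O(\rho^k)$ on $\mathcal T$. Let $p_0\in\mathcal T$ with $|w_0|\le c/2$.

(i) The orbit stays in $\mathcal T$ until $N$ drops below $M$. Up to and including this exit time, $N$ decreases by $1+O(\omega)$ per step, $|x_\ell-x^\star|\le r_\ell$, and the remaining path of $z_\ell$ has length $O(u_\ell)$.

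(ii) There is a constant $C_1\ge2$ with the following property. Let $\check p_0\in P(p_0)$ satisfy $D(p_0,\check p_0)\le\Delta$. As long as $N_\ell\ge M+C_1\Delta$,
$$\check p_\ell\in P(p_\ell),\qquad|\delta N_\ell|\le2\Delta,\qquad|\delta w_\ell|\le|\delta w_0|+C\Delta d_kN_\ell^{-1/2}.$$

(iii) Suppose in addition that $\check p_0$ satisfies the hypotheses made on $p_0$, and that $N_0\ge M+C_1\Delta$. Then the exit time of $\check p_0$ minus that of $p_0$ equals $\delta N_0+O(\omega\Delta+1)$.

*Proof.* **One step.** For $p\in\mathcal T$, choose $j$ with $\nu^ju\in[1,\nu)$. Then $\mu^{k-j}\asymp u^2/N$, so $j\le k$ and $\rho^j+\rho^{k-j}=O(e)$. Also $j\le j_k+O(1)$, because $N\geq1$.

We have $kr\le CN^{-1/8}$. This is clear if $u\le1/k$, and otherwise follows from $CN\ge\mu^{-k}k^{-a-2}$. So, on $P(p)$ with doubled radii, the ratios $(\mu(x)/\mu)^{k-j}$, $(\nu(x)/\nu)^j$ and $U/u$ are all $1+O(N^{-1/8})$. Now (3) gives the first assertions of the lemma, and
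$$\varphi^k=\varphi(x)+\mu^kh(u)+O(eu^2/N).$$
Note that $u^2/(Nr)\le r$ and $\varepsilon_kh'(u)\asymp u/N$. Denote the image under $F_k$ by a superscript $+$. Cauchy's estimates give on $P(p)$
$$x^+=x-\alpha_f\nabla\varphi(x)+O(er),\qquad z^+=z-\varepsilon_kh'(u)\nabla u+O(eu/N).\tag{6}$$
Taylor's formula then yields
$$u^+=u-\varepsilon_kh'(u)\big(\sigma(w)+O(e)\big),\qquad w^+=w+O(u/N),\qquad N^+=N-1+O(e).\tag{7}$$
All these remainders are holomorphic on $P(p)$.

**Proof of (i).** By (7), $u-u^+\asymp u/N$, $|w^+-w|\le C(u-u^+)$ and $r^+=r(1+O(1/N))$. By (6), $|x^+-x^\star|\le(q+Ce)r\le r^+$. Induction proves (i). Summing along the orbit in the tube also gives
$$\sum\frac eN\le C\sum u^{\kappa-1}(u-u^+)+\sum N^{-1-\kappa}\le C\omega.\tag{8}$$

**Proof of (ii).** By (5), the displacement $\check p-p$ is at most $C_0D/N$ in units of the radii of $P(p)$. If this ratio is at most $1/4$, then $\check p^+\in P(p^+)$ by (6) and (7). Cauchy's estimates for the remainders give, in that case,
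$$|\delta N^+-\delta N|\le C\frac{eD}N,\qquad|\delta w^+-\delta w|\le C\frac{uD}{N^2},\qquad|\delta x^+|\le q|\delta x|+C\frac{erD}N.\tag{9}$$
Thus $D^+\le(1+Ce/N)D$. Take $C_1=\max(2,8C_0)$. By (8) and induction, $D\le2\Delta$ and the ratio stays at most $1/4$ in the stated range. The bound on $\delta w$ follows by summing (9), since $u/N^2\le Cd_kN^{-3/2}$.

**Proof of (iii).** Consider the last time with $N_\ell\ge M+C_1\Delta$. Both orbits are still in $\mathcal T$, and both have $N-M=O(\Delta+1)$. By (8) and (9), $\delta N_\ell=\delta N_0+O(\omega\Delta)$. By (i), each orbit exits after $(N-M)(1+O(\omega))+O(1)$ further steps. Subtracting proves the claim. ∎

### 4.4 Proof of Theorem 4.2

**The rescaled map.** Let $z_k^\circ\to z^\dagger$ be real points with $u=0$, and write
$$p=(x^\star,z_k^\circ)+d_k\hat p,\qquad\hat p=(\xi,\zeta).\tag{10}$$
Since $kd_k\to0$, for bounded $\hat p$ we have $\nu(x)^{j_k}U(p)\to\mathbf n\cdot\hat p$ and $(\mu(x)/\mu)^{k-j_k}\to1$, and likewise for $\tilde\mu$. The numbers $\alpha_f\mu^{k-j_k}d_k^{-2}$ lie in $[\alpha_f,\alpha_f\nu^{a+2}]$. Pass to a subsequence along which they converge to $\beta>0$.

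Apply (3) with $j=j_k$, followed by Cauchy's estimates. In the coordinate $\hat p$, the map $F_k$ converges to
$$\Lambda(\xi,\zeta)=(Q\xi,\zeta)-\beta h'(\mathbf n\cdot\hat p)\,\mathbf n,\tag{11}$$
uniformly on a complex neighbourhood of each compact subset of the real half-space $\mathbf n\cdot\hat p>0$. Near compact subsets of the opposite half-space, we get instead
$$\nabla\varphi^k(p)=(\nabla\tilde\varphi(x),0)+\chi_k\big(\tilde h'(\mathbf n\cdot\hat p)\,\mathbf n+o(1)\big).\tag{12}$$

Every orbit of $\Lambda$ leaves the positive half-space. Indeed, let $s_i=\mathbf n\cdot\Lambda^i(\xi,\zeta)$. As long as $s_0,\dots,s_{i-1}>0$,
$$s_i=\mathbf n_z\cdot\zeta+\mathbf n_x\cdot Q^i\xi-\beta\sum_{l<i}h'(s_l)\big(|\mathbf n_z|^2+\mathbf n_x\cdot Q^{i-1-l}\mathbf n_x\big).\tag{13}$$
As $0\preceq Q\prec\mathbf I$, the $s_l$ are bounded above. Each term of the sum is therefore bounded below by a positive constant. So the number of steps is bounded in terms of $|\xi|+|\mathbf n_z\cdot\zeta|$.

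**Families of orbits.** A *test family* at $\bar p$ is a sequence of maps $\gamma_k$, holomorphic on discs whose radii tend to infinity and real for real arguments, such that
$$\gamma_k(0)\to\bar p,\qquad\varepsilon_k^{-1}\big(\gamma_k(\theta)-\gamma_k(0)\big)\to\theta\,(v_x,v)\ \text{ locally uniformly},\qquad\nabla\tau(\bar z)\cdot v\ne0.$$
We allow $k$ to range over a subsequence, and write $p_\ell(\theta)=F_k^\ell(\gamma_k(\theta))$.

**Proposition 4.7 (The last steps).** Let $\gamma_k$ be a test family. Every subsequence has a further subsequence along which the following hold for all but countably many $\theta_0\in[-1,1]$.

(a) The orbit $p_\ell(\theta_0)$ satisfies the limits (i)–(iii) of Theorem 4.2, with the exit data of $\bar z$.

(b) Suppose $\tilde\mu^2<\mu$, and put $\Sigma_k=\max(d_k,\chi_k)$. For large $k$, the index $L$ is constant on a fixed real neighbourhood of $\theta_0$. On a complex neighbourhood of $\theta_0$, the maps $\Sigma_k^{-1}\big(p_{L+1}(\theta)-p_{L+1}(\theta_0)\big)$ are holomorphic and converge uniformly. The derivative at $\theta_0$ of the $z$-component of the limit is a nonzero multiple of $\mathbf n_z$.

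*Proof.* **Step 1: exit times from the tube.** Changing the sign of $\theta$ if needed, assume $\tau':=\nabla\tau(\bar z)\cdot v<0$. Take $V$ as in Lemma 4.5, and let $K$ bound $|dS(V)|$ and $S|dw(V)|$ near the end of the slow curve. Choose $t_0$ close to $\tau$ and $M$ large, and put $\bar u=2u(Z(t_0;\bar z))$.

Apply Theorem 3.2 and Cauchy's estimates at time $\lfloor t_0/\varepsilon_k\rfloor$. Uniformly for bounded complex $\theta$, the orbits with parameters $\theta$ and $0$ differ by
$$\delta z=\varepsilon_k\big(\theta V(t_0)+o(1)\big),\qquad\delta x=O(k\varepsilon_k^2).$$
At this time $N\asymp\varepsilon_k^{-1}$ and $r\asymp\varepsilon_k^{1/4}$. So, for large $k$, the real orbits are in $\mathcal T$, and Lemma 4.6 applies with
$$\Delta=K|\theta|+1,\qquad\delta N_0=\theta\,dS(V(t_0))+o(1).$$
For real $\theta$, let $\ell_k(\theta)$ be the exit time from the tube. If $t_0$ is close enough to $\tau$ and $M$ is large enough, Lemmas 4.5 and 4.6(iii) give
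$$|\ell_k(\theta)-\ell_k(0)-\tau'\theta|\le|\tau'\theta|/2+C.\tag{14}$$
This holds on every bounded interval for large $k$, with $C$ independent of the interval.

We may also use Theorem 3.2 up to any later time $t<\tau$, and Lemma 4.6(i) afterwards. Letting $t\uparrow\tau$ shows that $\varepsilon_k\ell_k(\theta)\to\tau$ and that the exit point tends to $p^\dagger$. It also shows that the two maxima in Theorem 4.2(ii), taken up to the exit from the tube, tend to zero.

**Step 2: an analytic limit.** In (10), choose $z_k^\circ$ with the same coordinate $w$ as the exit point of the orbit $\theta=0$. All exit points satisfy $|x-x^\star|\le u\le C_Md_k$, where $C_M$ depends only on $M$. By (13), any limit of rescaled exit points leaves the positive half-space within $B$ steps of $\Lambda$, for an integer $B$ depending only on $M$. By (14), we can fix $R>1$ such that, for large $k$,
$$\ell_k(R)+B<\ell_k(\theta)\qquad\text{for all }\theta\in[-1,1].\tag{15}$$

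Put $\ell_k'=\ell_k(0)-i_0$. Here the constant $i_0$ is large enough for Lemma 4.6(ii) to apply up to time $\ell_k'$ for all complex $|\theta|<2R$. By that lemma and $\varepsilon_k=o(d_k)$, the rescaled positions at time $\ell_k'$ are holomorphic and uniformly bounded on this disc. By Montel's theorem, a subsequence converges to a holomorphic map $\hat p_0(\theta)$.

Starting from $\Omega_0=(-2R,2R)$, define
$$s_i=\mathbf n\cdot\hat p_i,\qquad\Omega_{i+1}=\{\theta\in\Omega_i:s_i(\theta)>0\},\qquad\hat p_{i+1}=\Lambda(\hat p_i)\ \text{ on }\Omega_{i+1}.$$
Each $\Omega_i$ is open, and $\hat p_i=(\xi_i,\zeta_i)$ is analytic on it. On a complex neighbourhood of each point of $\Omega_i$, the map $\hat p_i$ is the uniform limit of the rescaled positions at time $\ell_k'+i$.

Let $I(\theta)$ be the last $i$ with $\theta\in\Omega_i$. It is finite by (13). On the tube, $U\ge u/2\ge d_k/C$. Hence $\theta\in\Omega_i$ whenever $i\le\ell_k(\theta)-\ell_k'$ for infinitely many $k$.

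Put $i_R=\liminf_k(\ell_k(R)-\ell_k')$. Then $\hat p_{i_R}(R)$ is a limit of rescaled exit points, so $I(R)\le i_R+B$. Together with (15), this gives
$$I(R)<I(\theta)\qquad\text{for all }\theta\in[-1,1].$$

**Step 3: landing on the boundary is exceptional.** Fix $\theta_0\in[-1,1]$ and write $I=I(\theta_0)$. Let $\mathcal J$ be the component of $\Omega_I$ containing $\theta_0$. Since $R\notin\Omega_I$, this interval has a right endpoint $\theta_1\le R$, and $i:=I(\theta_1)<I$.

The function $s_i$ is continuous at $\theta_1$ and positive on $\mathcal J$, so $s_i(\theta_1)=0$. Since $h'(0^+)=+\infty$, formula (11) shows that
$$s_{i+1}(\theta)\to-\infty,\qquad\mathbf n_z\cdot\zeta_{i+1}(\theta)\to-\infty\qquad\text{as }\theta\uparrow\theta_1.$$
This forces $i+1=I$, for otherwise $s_{i+1}$ would be positive on $\mathcal J$. Thus $s_I$ and $\mathbf n_z\cdot\zeta_I$ are nonconstant analytic functions on $\mathcal J$.

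We have $\tilde h\not\equiv0$ and $\tilde h(\nu s)=\tilde\mu\tilde h(s)$. So $\tilde h'$ is analytic on $(-\infty,0)$, unbounded at $0^-$, and tends to zero at $-\infty$. There are only countably many pairs $(I,\mathcal J)$. Outside a countable set of $\theta_0$, we therefore have
$$s_I(\theta_0)<0,\qquad\tilde h'(s_I(\theta_0))\ne0.$$

For such $\theta_0$, apply (3) at the times $\ell_k',\dots,\ell_k'+I-1$, and its version with tildes at time $\ell_k'+I$. This shows that $L=\ell_k'+I$ near $\theta_0$ for large $k$. With Step 1, it proves (i) and (ii). Formula (12) proves (iii), and (a) follows.

**Step 4: the outgoing direction.** We first show that $\Pi\zeta_0$ is constant. Fix a real $\theta$ and $i\ge i_0$. At time $\ell_k(0)-i$, Lemma 4.6(ii) gives $|\delta w|\le d_k(Ci^{-1/2}+o(1))$, with $C$ independent of $i$. The following $i-i_0$ steps of either orbit change $w$ by $o(d_k)$, because they converge after rescaling to steps of $\Lambda$, which preserves $\Pi\zeta$. Letting $k\to\infty$ and then $i\to\infty$ gives $\Pi\zeta_0(\theta)=\Pi\zeta_0(0)$. Hence $\Pi\zeta_I$ is constant too.

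Pass to a subsequence with $(d_k,\chi_k)/\Sigma_k\to(c_1,c_2)\ne(0,0)$. By (12), the maps in (b) converge. Up to a constant, the $z$-component of the limit is
$$\Gamma(\theta)=c_1\zeta_I(\theta)-c_2\alpha_f\tilde h'(s_I(\theta))\,\mathbf n_z.$$
Its derivative is parallel to $\mathbf n_z$. It remains to show that $\Gamma$ is nonconstant on each component of $\{\theta\in\mathcal J:s_I<0\}$, since $\Gamma'$ then has only countably many zeros.

If $c_1c_2=0$, this follows from Step 3. Otherwise, consider the right endpoint of the component. If it is $\theta_1$, the first term is unbounded there and the second tends to zero. If not, it is a zero of $s_I$, where the first term is bounded and the second is unbounded. ∎

**Lemma 4.8 (Averaging).** Let $G\subset\mathbb R^d$ be a ball, let $E_k\subset\mathbb R^d$ be measurable, and let $v_k\to0$. Suppose that $\operatorname{Leb}\{\theta\in[-1,1]:p+\theta v_k\in E_k\}\to0$ for almost every $p\in G$. Then $\operatorname{Leb}(E_k\cap G)\to0$.

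*Proof.* Fubini's theorem and dominated convergence give $\int_{-1}^1\operatorname{Leb}(E_k\cap(G+\theta v_k))\,d\theta\to0$. The symmetric difference of $G$ and $G+\theta v_k$ has measure $o(1)$, uniformly in $\theta$. ∎

*Proof of Theorem 4.2.* By Lemma 4.5, the set $\mathcal O$ is a countable union of balls $G$, on each of which $\nabla\tau\cdot v\ne0$ for some fixed $v$. Given $\delta>0$, let $E_k$ be the set of initial points in $\mathcal O$ for which $L=\infty$ or one of the claimed limits is missed by more than $\delta$.

For every $p\in G$, the maps $\gamma_k(\theta)=p+\theta\varepsilon_k(0,v)$ form a test family. Proposition 4.7(a) applies along every subsequence, and the exit data are continuous. Hence $\operatorname{Leb}\{\theta\in[-1,1]:\gamma_k(\theta)\in E_k\}\to0$. Lemma 4.8 gives $\operatorname{Leb}(E_k\cap G)\to0$. The theorem follows by absolute continuity. ∎

## 5 Which solution does the method select?

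### 5.1 Successive crossings

After one crossing, the law of the iterate concentrates near a hypersurface, so Theorem 4.2 cannot be applied again directly. Proposition 4.7(b) shows that enough randomness survives at a microscopic scale.

**Definition 5.1 (Itineraries).** Consider plateaus $(y^{(i)},x_i^\star)$, $1\le i\le J$, with value functions $\varphi_i$, rates $\mu_i(\cdot)$ and basins $\mathcal B_i$. Repetitions are allowed. A point $\bar p^{(1)}$ *has this itinerary* if each $\bar p^{(i)}$ is captured by the $i$-th plateau and has a regular exit, at time $\tau_i$ and place $z_i^\dagger$, where
$$\bar p^{(i+1)}=\big(x_i^\star-\alpha_f\nabla\varphi_{i+1}(x_i^\star),\,z_i^\dagger\big),$$
and if, for every $i<J$:

(a) the branch beyond the $i$-th exit is $y^{(i+1)}$;

(b) $\mu_{i+1}(x)^2<\mu_i(x_i^\star)$ for both $x=x_i^\star$ and $x=x_{i+1}^\star$;

(c) at $z_i^\dagger$, the exit-time function of plateau $i+1$ has nonzero derivative along the normal $\mathbf n_z$ of the $i$-th exit.

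By Lemma 4.5, these conditions are open in $\bar p^{(1)}$, and (c) is automatic when $m=1$.

**Theorem 5.2 (Selection of the flattest plateau).** Let $p_0$ have an absolutely continuous law concentrated on points with a given itinerary. Put $L_0=-1$, and let $L_i$ be the first $\ell>L_{i-1}$ with $p_\ell\notin\mathcal B_i$. For each $i\le J$, the limits of Theorem 4.2 hold in probability for the orbit restarted at time $L_{i-1}+1$, with the exit data of $\bar p^{(i)}$. In particular,
$$\alpha_f\,\mu_i(x_i^\star)^k\,(L_i-L_{i-1})\to\tau_i.$$
Moreover, let $\delta>0$. Consider the fraction of indices $\ell<L_J$ for which $(x_\ell,y_\ell)$ is within $\delta$ of a point $(x_i^\star,y^{(i)}(x_i^\star))$ with maximal $\mu_i(x_i^\star)$. This fraction tends to one in probability.

*Proof.* We prove by induction on $J$ that, along any test family at a point with the itinerary, the limits hold in measure for $\theta\in[-1,1]$. Lemma 4.8 then transfers them to random $p_0$, as before.

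Proposition 4.7(a) treats the first plateau, and hence the case $J=1$. For $J>1$, it suffices to argue along a subsequence supplied by that proposition. Condition (b) gives
$$\mu_2(x_2^\star)<\mu_1(x_1^\star)^{1/2}<\mu_1(x_1^\star)^{1/(a+2)},$$
so $\delta_k:=\alpha_f\mu_2(x_2^\star)^k/\Sigma_k\to0$. By Proposition 4.7 and condition (c), for almost every $\theta_0$ the maps
$$\theta\mapsto p_{L_1+1}(\theta_0+\delta_k\theta)$$
form a test family at $\bar p^{(2)}$ for the second plateau. The induction hypothesis applies to these families. Lemma 4.8, with $G=[-1,1]$ and $v_k=\delta_k$, completes the induction.

Finally, the $i$-th visit lasts about $\tau_i/(\alpha_f\mu_i(x_i^\star)^k)$ steps, with $\tau_i>0$. All but $O(k^2)$ of them are spent within $\delta$ of its plateau. The visits with maximal rate therefore dominate. ∎

The largest rate corresponds to the smallest lower-level curvature $\lambda_{\min}$. By (2), the itinerary and its durations depend on $f$ only through $\nabla f$ along the branches. The objective values of different branches are never compared.

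The theorem covers any fixed number of crossings. It does not cover the case in which the move of $x$ after a crossing sends the iterate back into the old basin.

### 5.2 Illustration of the results

Take $n=m=1$ and $b\in\{1,2\}$, and consider the semi-algebraic problem
$$f(x,y)=\tfrac12y^2+\big(y-x+\tfrac12\big)^2,\qquad g(x,y)=G(y-x),\qquad G(s)=\frac{(s^2-1)^2}{s^2+bs+4}.$$
The function $G$ is coercive, $G''$ is bounded, and
$$G'(s)=\frac{(s^2-1)(2s^3+3bs^2+18s+b)}{(s^2+bs+4)^2},\qquad G''(\pm1)=\frac8{5\pm b}.$$
The cubic has positive derivative and a single real root $s_*$, which lies in $(-1,1)$. So Assumption 2.1 holds when $\alpha_gL_g<1$.

Both branches $y^\pm(x)=x\pm1$ consist of global minimizers of $g_x$. Their value functions are
$$\varphi_\pm(x)=\tfrac12(x\pm1)^2+\big(\tfrac12\pm1\big)^2.$$
Thus (BL) has the unique global solution $(1,0)$, with value $1/4$, and one other local solution $(-1,0)$, with value $9/4$. The rates are $\mu_\pm=1-8\alpha_g/(5\pm b)$, so the worse solution is the flatter one.

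**Corollary 5.3.** Let $0<\alpha_g<\min(1/L_g,3/8)$ and $0<\alpha_f\le1$. Let $p_0$ have an absolutely continuous law on the set $\{z<\min(x,1)+s_*\}$, which is a neighbourhood of the global solution.

(i) Let $b=1$ and $T,\delta>0$. In probability, the largest distance from $(x_\ell,y_\ell)$ to the feasible set of (BL), over $\ell\le T\mu_+^{-k}$, tends to zero. The fraction of these iterates within $\delta$ of the worse solution $(-1,0)$ tends to one.

(ii) Let $b=2$. With probability tending to one, the initialization is ejected to a distance exponential in $k$ at the first crossing.

*Proof.* The basins are $\mathcal B_\pm=\{\pm(z-x-s_*)>0\}$. Gradient descent on $\varphi_\pm$ converges monotonically to $\mp1$, so $p_0$ is captured by the global solution.

We have $\partial_yf(1,0)=-1$ and $\partial_yf(-1,0)=3$. By Remark 4.3, slow curves on the first plateau increase to a regular exit at $1+s_*$. Those on the second decrease to a regular exit at $-1+s_*$. By monotonicity, $(1-2\alpha_f,1+s_*)$ is captured by the second plateau, and $(-1+2\alpha_f,-1+s_*)$ by the first.

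For $b=1$, we have $\mu_-^2<\mu_+$. Also $\mu_+^2=(1-4\alpha_g/3)^2<1-2\alpha_g=\mu_-$, because $\alpha_g<3/8$. So Theorem 5.2 applies to alternating itineraries of every length. All visits to the second plateau have the same limiting duration on the scale $\mu_+^{-k}$, so a fixed number of them covers the horizon. The visits to the first plateau last $O(\mu_-^{-k})=o(\mu_+^{-k})$ steps in probability. This proves (i).

For $b=2$, we have $\mu_+^2>1-16\alpha_g/7>1-8\alpha_g/3=\mu_-$, and Theorem 4.2(iii) proves (ii). ∎

If $z$ is instead frozen at $z_0$, Lemma 3.1(i) shows that gradient descent in $x$ alone reaches an $O(\rho^k)$-neighbourhood of the global solution and stays there. In this example, the loss of the optimum is due entirely to training the initialization.
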